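# Vaccination rushes and the stability of the Nash equilibrium in a SEIR model

Claude

*Autonomous unpublished manuscript*

### with births, identical individuals, unlimited vaccine supply and any number of latent stages

**Abstract.** When identical individuals discount the future and a perfect vaccine is available without limit, the Nash equilibrium of the closed SIR model can be a single rush: many people vaccinate at one instant. We ask what becomes of this rush when births renew the susceptibles and the infection passes through $k$ latent stages. Individuals have perfect foresight, and the vaccine is cheap enough to be used at the stationary equilibrium. For $k=0$ every equilibrium becomes stationary after at most two rushes. For $k=1$ and a discount rate below an explicit threshold, the stationary equilibrium is locally stable. Outside two curves of initial states, the equilibria that remain near it consist of infinitely many rushes, whose dates obey an explicit logarithmic law. For every $k\ge2$ the stationary equilibrium is unstable, whatever the rates, and infinitely many other equilibria start from the stationary state itself. For $k=2$ every initial state admits an equilibrium that never converges, and a periodic equilibrium exists when the birth and discount rates are small.

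## 1 Introduction

Voluntary vaccination removes its own motive: as coverage rises, the risk of infection falls. For an endemic disease the usual prediction is a stationary Nash equilibrium, in which prevalence is just high enough to leave individuals indifferent (Geoffard and Philipson 1997; Bauch and Earn 2004; Reluga and Galvani 2011).

The choice of the *date* of vaccination during a single epidemic was studied by Francis (2004) and, as a mean field game, by Laguzet and Turinici (2015). The latter found that, with discounting and unlimited supply, individuals may wait until prevalence reaches a level $I^*$, at which point a positive fraction of them vaccinates at once. Following Anderson et al. (2017), we call such an event a *rush*. With bounded vaccination rates and no births, Doncel et al. (2022) and Liu and Dayanıklı (2026) obtain equilibria with at most one switch. Doutor et al. (2016) prove that measure-valued Nash strategies exist in a seasonally forced SIRS model.

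Unforced oscillations of vaccine uptake are usually attributed to imitation (Bauch 2005) or to outdated information (d'Onofrio et al. 2007). Buonomo et al. (2013) found that a latent class can produce oscillations when uptake is a prescribed function of the current information. These models do not ask individuals to optimize against the true future. Under rational expectations, Aadland et al. (2011) find instability and indeterminacy in some parameter regions of economic SI, SIS, SIR and SIRS models.

Laguzet and Turinici motivate their study by the concern that uptake and prevalence might chase each other indefinitely. We ask whether such a chase can itself be a Nash equilibrium of their game, once births are allowed. The answer depends on the number of stages in the latent period. To our knowledge this dependence has not been noticed before.

Some of our tools come from control theory. In relay feedback systems, stability depends on the number of integrations between input and output (Anosov 1959; Johansson et al. 1999), and periodic solutions are found from a Fourier phase condition (Tsypkin 1984). Infinite sequences of tangential contacts occur under state constraints of high order (Robbins 1980). We adapt these ideas to a game in which the dates and sizes of the impulses are set by expectations.

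### 1.1 The model

Individuals are born susceptible and die at rate $\mu>0$. An infected individual passes through $k\ge0$ latent stages, left at rates $\sigma_1,\dots,\sigma_k>0$, then becomes infectious and recovers at rate $\gamma>0$. Write $E_{k+1}=I$, $\lambda=\beta I$, $\alpha_j=\sigma_j+\mu$ for $j\le k$, and $\alpha_{k+1}=\gamma+\mu$. The state $X=(S,E_1,\dots,E_{k+1})$ obeys

$$
\begin{cases}
dS=(\mu-\mu S-\lambda S)\,dt-dU,\\
E_1'=\lambda S-\alpha_1E_1,\\
E_j'=\sigma_{j-1}E_{j-1}-\alpha_jE_j,\qquad 2\le j\le k+1.
\end{cases}\tag{1}
$$

The vaccination $dU$ is a nonnegative measure on $[0,\infty)$ that keeps $S\ge0$, and $S$ is right continuous. A **rush** is an atom of $dU$. The initial state $X_{0^-}$ lies in the set $\Omega$ of vectors with positive components of sum less than one.

Only susceptibles can vaccinate, and the vaccine gives immediate lifelong immunity. Vaccination costs $r_V>0$, infection costs $r_I>r_V$, and the discount rate is $\mathcal D>0$. Set

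$$
\rho=\mu+\mathcal D,\qquad \lambda^*=\beta I^*=\frac{\rho\, r_V}{r_I-r_V},\qquad w(t)=e^{-\int_0^t(\lambda+\rho)},\qquad g(t)=\int_0^t(\lambda-\lambda^*)w .
$$

For an individual who is susceptible at time $t$, the plan to vaccinate at $\tau\in[t,\infty]$ costs

$$
\frac{r_I\int_t^\tau\lambda w+r_Vw(\tau)}{w(t)}=r_V+(r_I-r_V)\frac{g(\tau)-g(t)}{w(t)}.
$$

The least cost is therefore $r_V-(r_I-r_V)y(t)$, where

$$
y(t)=\frac{g(t)-\min_{[t,\infty]}g}{w(t)}\ge0 \tag{2}
$$

measures the gain from waiting. A solution of (1) is an **equilibrium** if

$$
\int y\,dU=0\qquad\text{and}\qquad S=0\ \text{ a.e. on }\{y=0,\ \lambda>\lambda^*\}.\tag{3}
$$

Thus nobody vaccinates when waiting is strictly better, and nobody waits when vaccinating is strictly better. Appendix A checks that this is the Nash condition; it is a form of the mixed solutions of Bertucci (2018). Wherever $S>0$, an equilibrium satisfies

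$$
y'=\lambda-\lambda^*+(\lambda+\rho)y. \tag{4}
$$

Let $R_0=\beta\sigma_1\cdots\sigma_k/(\alpha_1\cdots\alpha_{k+1})$. We assume throughout that

$$
\lambda^*<\lambda_e:=\mu(R_0-1).\tag{H}
$$

In words, the vaccine is worth taking at the endemic level reached without it. There is then a stationary equilibrium $X^*\in\Omega$, with

$$
S^*=1/R_0,\qquad I=I^*,\qquad dU=u^*dt,\qquad u^*=(\lambda_e-\lambda^*)/R_0>0 .
$$

### 1.2 Questions regarding the stationary equilibrium

Does a rush lead the population to $X^*$, or does it prepare the next rush?

We call $X^*$ **stable** if, for each $\delta>0$, every initial state close enough to $X^*$ admits an equilibrium that stays within $\delta$ of $X^*$ and converges to it. This is a weak requirement, since one such equilibrium is enough.

If the flow $dU=u^*dt$ is imposed, $X^*$ attracts all of $\Omega$, for every $k$ (Appendix A). Any instability therefore comes from the individual decisions. Under (H) we obtain the following classification, where $c=\sigma_1+\gamma+2\mu-\mathcal D$.

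| Latent stages | The state $X^*$ | Proved in |
|---|---|---|
| $k=0$ | stable | Proposition 1 |
| $k=1$, $c>0$ | stable | Proposition 1 |
| $k=1$, $c<0$ | unstable | Theorem 3 |
| $k\ge2$ | unstable for all rates | Theorem 4 |

## 2 Description of the results: at most one latent stage

An equilibrium exists for every $k$ and every initial state (Theorem 1).

Without latency, the picture of the closed model survives. Apart from a possible rush at time $0$ there is at most one rush, and it brings the state exactly to $X^*$. Every equilibrium is stationary after a finite time (Theorem 2).

With one latent stage a rush cannot stop the growth of $I$ at once, because the people already exposed keep becoming infectious. Prevalence overshoots $I^*$, falls below it and comes back, which triggers another rush.

Suppose that $c>0$ and that the initial state lies outside two explicit curves. In any equilibrium that remains near $X^*$, **all** vaccination then takes place in rushes. Their dates and sizes satisfy

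$$
t_m=\frac{10}{c}\ln m+\text{const}+o(1),\qquad dU(\{t_m\})\sim\frac{10\,u^*}{c\,m}\qquad(m\to\infty)\tag{5}
$$

(Theorem 3). The steady flow $u^*$ appears only as the limit of smaller and smaller rushes. The time scale $10/c$ depends neither on the transmission rate nor on the costs.

## 3 Description of the results: two or more latent stages

Vaccination acts on $y$ through $n=k+3$ integrations. Near $X^*$, a suitable multiple $z$ of $y$ satisfies $z^{(n)}\approx1$ between rushes and has a double zero at each rush after time $0$. The polynomial

$$
s^2-(n-2)s^{n-1}+(n-3)s^n
$$

has double zeros at $0$ and $1$. Its second derivative at $1$ is $k(k+1)/2$ times its second derivative at $0$. This factor is $0$, $1$ and $3$ for $k=0,1,2$, which explains the three regimes.

Theorem 4 turns this computation into a proof for every $k\ge2$. It applies to all initial states near $X^*$ outside a thin cusp around $\{I=I^*\}$. In a ball of radius $d$ about $X^*$, the cusp occupies a fraction $O(d^{1/(k+1)})$ of the volume. Outside the cusp, the growth rate $I'$ is multiplied from one rush to the next by nearly $k(k+1)/2$ or more. Consequently **every** equilibrium leaves a fixed neighborhood of $X^*$, within a time that does not depend on the size of the perturbation.

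Letting the perturbation vanish gives equilibria that leave $X^*$ with no outside cause, after an arbitrarily long stationary period. For $k=2$, an equilibrium either reaches $X^*$ exactly and stays there, or has no limit. One with no limit exists from every initial state (Theorem 5).

Finally, for $k=2$ and small $\mu,\mathcal D$, there is a periodic equilibrium with one rush per period. Its period $L$ satisfies

$$
2\pi<L\sqrt{\sigma_1\sigma_2+\sigma_1\gamma+\sigma_2\gamma}<4\pi. \tag{6}
$$

The same holds for $k\ge3$ if the additional stages are short enough (Theorem 6). Pulse vaccination, usually studied as a public policy (Agur et al. 1993), can thus arise from self-interest in a constant environment.

## 4 Orders of magnitude for a childhood disease

As an illustration, take a mean latent period of 8 days and a mean infectious period of 5 days, with $\mu$ and $\mathcal D$ of a few percent per year.

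With a single latent stage, $10/c\approx31$ days. By (5), the interval between rushes is eventually halved about every three weeks.

Now split the same 8 days into two stages of 4 days. The stationary values of $S$, $I$ and $u^*$ hardly change, but the equilibrium becomes unstable. Formula (6) gives a period between 15 and 32 days, provided $\mu$ and $\mathcal D$ are below the threshold of Theorem 6, which we have not computed.

On this cycle the relative oscillation of prevalence is $O(\mu)$ as $\mu\to0$. The visible effect is on the demand for the vaccine: the doses of a whole period are requested at once.

## 5 Discussion and conclusions

Oscillating vaccine uptake does not require imitation, outdated information or seasons. In this model it can arise from a latent period with two stages, even though each individual optimizes against the true future. Latent periods are commonly described better by several stages than by one (Wearing et al. 2005). The stability found in the SIR and SEIR models thus depends on a simplification that barely affects the stationary equilibrium.

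Several questions remain open. The result for $k=1$ is local, and the case $c=0$ is not treated. For $k\ge2$ we do not exclude that an equilibrium leaves the neighborhood of $X^*$ and later returns to $X^*$. We have not studied whether the periodic equilibrium attracts others.

The model also has limitations. Individuals are identical and know whether they are still susceptible, and supply is unlimited. A capacity constraint would spread each rush over an interval, and unequal costs might do the same. Our theorems do not cover these extensions.

## Appendix A. On the equilibria of the model with births

A solution is *free* on an interval where $dU=0$. A *waiting interval* is a connected component of $\{t>0:y(t)>0\}$.

Let $\underline g(t)=\min_{[t,\infty]}g$ and $\eta=\underline g'/w$. The function $\underline g$ is Lipschitz and nondecreasing. It is locally constant on $\{y>0\}$ and equals $g$ on $\{y=0\}$. Hence, almost everywhere,

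$$
\eta=(\lambda-\lambda^*)\mathbf 1_{\{y=0\}}\ge0,\qquad y'=\lambda-\lambda^*+(\lambda+\rho)y-\eta.\tag{7}
$$

Since $0\le y\le\lambda^*/\rho$, the function $y$ has a Lipschitz constant that depends only on the parameters. The second condition in (3) reads $\eta S=0$ a.e.

**The Nash condition.** Any admissible $U$ results from individual plans, for instance by serving the oldest susceptibles first. Let $V=r_V-(r_I-r_V)y$. Integrating $d(e^{-\mathcal Dt}SV)$ with (1) and (7) gives

$$
\int e^{-\mathcal Dt}(r_I\lambda S\,dt+r_V\,dU)-\Big[S_{0^-}V(0)+\int\mu e^{-\mathcal Dt}V\,dt\Big]=(r_I-r_V)\int e^{-\mathcal Dt}(y\,dU+\eta S\,dt).
$$

The left side is the total cost of all individuals minus the total of their least costs. So (3) holds exactly when almost every individual plays a best response.

**Free solutions.** Let $X^e$ be the endemic state without vaccination, at which $S=S^*$ and $\lambda=\lambda_e$. Put $R=S/S^*$, $\xi_j=E_j/E_j^e$ and $\psi(x)=x-1-\ln x$. We use the classical Lyapunov function (Korobeinikov 2004; Guo and Li 2006)

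$$
W=\psi(R)+\lambda_e\sum_{j=1}^{k+1}\alpha_j^{-1}\psi(\xi_j).
$$

Along free solutions,

$$
W'=-\mu\frac{(R-1)^2}{R}+\lambda_e\Big[k+2-\frac1R-\frac{R\xi_{k+1}}{\xi_1}-\sum_{j=2}^{k+1}\frac{\xi_{j-1}}{\xi_j}\Big]\le0,
$$

by the inequality of arithmetic and geometric means. LaSalle's principle shows that free solutions converge to $X^e$. The same computation with $X^*,\lambda^*$ in place of $X^e,\lambda_e$ applies when $dU=u^*dt$ is imposed.

**Lemma 1.** *In any equilibrium:*

*a/ If $y(t)=0$, then $\lambda(t)\ge\lambda^*$. Equation (4) holds on waiting intervals and on intervals where $S>0$.*

*b/ Every waiting interval $(a,b)$ is bounded, and $\lambda(b)=\lambda^*$.*

*c/ If $X$ has a limit at infinity, this limit is $X^*$.*

*Conversely, a solution of (1) is an equilibrium if (4) has a bounded nonnegative solution on $[0,\infty)$ that vanishes on the support of $dU$.*

*Proof.* **Item a/** If $\lambda(t)<\lambda^*$, then $g'(t)<0$ and so $y(t)>0$. The rest follows from (7).

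**Item b/** If $b=\infty$, then $\lambda\to\lambda_e>\lambda^*$. Thus $g$ is eventually increasing and $y$ eventually zero, a contradiction. At $b$ we have $\lambda(b)-\lambda^*=y'(b^-)\le0$, and a/ gives equality.

**Item c/** If $\lim\lambda>\lambda^*$, then eventually $y=0$ and $S=0$, which forces $\lambda\to0$. If $\lim\lambda<\lambda^*$, there is an unbounded waiting interval. So $\lambda\to\lambda^*$. The derivatives $E_j'$ converge, necessarily to zero, and this identifies the limit.

For the converse, let $\tilde y$ be the given solution. Then $w\tilde y-g$ is constant and $w\tilde y\to0$, so $w\tilde y=g-g(\infty)$. Since $\tilde y\ge0$, we get $\underline g\equiv g(\infty)$, $\tilde y=y$ and $\eta=0$. ∎

**Theorem 1.** *Every initial state admits an equilibrium. A sequence of equilibria whose initial states converge in $\Omega$ has a subsequence converging to an equilibrium, in the following sense: $S+U$ and the $E_j$ converge locally uniformly, and $U$ converges at the continuity points of its limit.*

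*Proof.* Consider the functions $\lambda:[0,\infty)\to[0,\beta]$ whose Lipschitz constant is at most the maximum of $\beta|I'|$ on $\overline\Omega$. They form a convex set, compact for locally uniform convergence.

Fix $\varepsilon>0$. Given such a $\lambda$, define $y$ by (2), solve (1) with $dU=\varepsilon^{-2}(\varepsilon-y)^+S\,dt$, and return the new function $\beta I$. This map is continuous because $w\le e^{-\rho t}$. By the Schauder–Tychonoff theorem it has a fixed point. Since $U(T)\le1+\mu T$, the fixed point satisfies

$$
\int_0^Ty\,dU\le\varepsilon(1+\mu T),\qquad\int_0^T\eta S\,dt\le\beta\varepsilon(1+\mu T).
$$

Let $\varepsilon\to0$. The theorems of Ascoli and Helly give a subsequence converging, in the stated sense, to a solution of (1). Along it, $y$ and $\underline g$ converge locally uniformly, so $\eta$ converges weakly-$*$ in $L^\infty_{loc}$. Moreover $S$ converges in $L^1_{loc}$ and $dU$ converges vaguely. Hence the limit satisfies (3). The same passage to the limit proves the second assertion. ∎

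## Appendix B. The dynamics near the stationary state

Set $n=k+3$ and $z=y/(\beta^2\sigma_1\cdots\sigma_kI^*u^*)$. Let $f$ be the vector field in $(X,y)\in\mathbb R^n$ defined by (4) and by (1) with $dU=0$. Let $Y_i=f^iz$ be the successive derivatives of $z$ along $f$.

For $1\le i\le n-2$, the function $Y_i$ depends only on $y,E_{k+1},\dots,E_{k+2-i}$. It is affine in $E_{k+2-i}$, with a coefficient that is a positive multiple of $1+y$. The function $Y_{n-1}$ is affine in $S$, with coefficient

$$
B=\frac{(1+y)I}{I^*u^*}.
$$

So the *jet* $Y=(Y_0,\dots,Y_{n-1})$ is a system of smooth coordinates near $(X^*,0)$. At that point $f=u^*\partial_S$, so $Y=0$ and $Y_n=1$. We write $Y_n=F(Y)$, with $F$ smooth and $F(0)=1$.

In these coordinates, (1) and (4) say that $z\in C^{n-2}$, $z^{(i)}=Y_i$ for $i<n$, and

$$
dz^{(n-1)}=F(Y)\,dt-B\,dU. \tag{8}
$$

A rush lowers $Y_{n-1}$ and leaves the other coordinates unchanged. From now on, the constants $C$ and those in $O(\cdot)$ depend only on the parameters of the model.

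**Lemma 2.** *For each small $\varepsilon>0$, every small enough $\delta>0$ has the following property. Suppose that an equilibrium satisfies $|X-X^*|\le\delta$ on an interval $J$. Then every subinterval of length $\varepsilon$ contains a zero of $y$. If $J$ contains a zero of $y$, then (8) holds on $J$, with $|Y|\le\varepsilon$ and $|F-1|\le\varepsilon$.*

*Proof.* For small $\delta$ we have $S>0$ on $J$, and $S'\ge u^*/2$ wherever $y>0$. So every subinterval of length $5\delta/u^*$ contains a zero. Since $y$ is Lipschitz, $y=O(\delta)$ on $J$ as soon as $J$ contains a zero. ∎

An *arc* is an interval $[a,b]$ on whose interior $z^{(n)}=F(Y)$, and such that $z(b)=z'(b)=0$. Derivatives at its ends are one-sided. To an arc we associate

$$
L=b-a,\qquad p(s)=n!\,L^{-n}z(a+Ls),\qquad p_i=p^{(i)}(0)/i! .
$$

For $0\le i\le n-2$, define

$$
\phi_i(s)=s^i-(n-i)s^{n-1}+(n-1-i)s^n .
$$

This polynomial has a double zero at $1$.

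**Lemma 3.** *a/ We have $\phi_i^{(j)}(1)>0$ for $2\le j\le n$, and $\phi_i''(1)=(n-i)(n-1-i)$.*

*b/ On an arc where $|F-1|\le\varepsilon$,*

$$
\Big\|p-\sum_{i=0}^{n-2}p_i\phi_i\Big\|_{C^n[0,1]}=O(\varepsilon),\qquad\Big|\sum_{i=0}^{n-2}(n-1-i)p_i-1\Big|\le\varepsilon.\tag{9}
$$

*Proof.* **Item a/** Let $\pi_j(l)=l(l-1)\cdots(l-j+1)$. Its second forward difference is $j(j-1)\pi_{j-2}(l)$. Therefore

$$
\phi_i^{(j)}(1)=\pi_j(i)-(n-i)\pi_j(n-1)+(n-1-i)\pi_j(n)=j(j-1)\sum_{l=i}^{n-2}(l-i+1)\pi_{j-2}(l).
$$

All terms are nonnegative and the last one is positive. Taking $j=2$ gives the stated value.

**Item b/** The difference $\tilde p=p-\sum p_i\phi_i$ has a zero of order at least $n-1$ at $0$ and a double zero at $1$. By Rolle's theorem, each $\tilde p^{(j)}$ with $j\le n$ vanishes somewhere in $[0,1]$. Since

$$
\tilde p^{(n)}/n!=F-\sum(n-1-i)p_i,
$$

the second estimate follows. Then $|\tilde p^{(n)}|\le2\,n!\,\varepsilon$, and integration gives the same bound for the lower derivatives. ∎

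## Appendix C. Equilibrium strategies: no latent stage

**Theorem 2 (Case $k=0$).** *Assume (H). Every equilibrium equals $X^*$ from some finite time $\tau$ on, and has no rush at dates other than $0$ and $\tau$.*

*Proof.* Here $\lambda'=\beta\lambda(S-S^*)$. Consider the closed set $\mathcal T=\{t:y(t)=0,\ \lambda(t)=\lambda^*\}$. If it were empty, Lemma 1 would give $y\equiv0$ and $\lambda>\lambda^*$. Then $S=0$ and $\lambda\to0$, which is absurd. Let $\tau=\min\mathcal T$.

Suppose that $y(t)=0$ and $\lambda(t)>\lambda^*$. On the maximal interval ending at $t$ where $\lambda>\lambda^*$, the function $g$ increases. So $y=0$ and $S=0$ a.e. there, and $\lambda$ decreases. This interval must therefore be $[0,t]$. It follows that there is no rush in $(0,\tau)$, and that every zero of $y$ after $\tau$ belongs to $\mathcal T$.

Suppose now that $(a,b)$ is a waiting interval with $a\ge\tau$. Then $\lambda(a)=\lambda(b)=\lambda^*$, which gives

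$$
\int_a^b(S-S^*)=\int_a^b\lambda(S-S^*)=0.
$$

Integrating (4) gives $\int_a^b(\lambda-\lambda^*)<0$. Hence

$$
S(b^-)-S(a)=u^*(b-a)-S^*\int_a^b(\lambda-\lambda^*)>0.
$$

Also $S(a)\ge S^*$, for otherwise $g$ would decrease just after $a$. Thus $W(b^-)>W(a)$, which is impossible for a free solution. So $y=0$ and $\lambda=\lambda^*$ on $[\tau,\infty)$, and $S=S^*$ there. ∎

## Appendix D. Equilibrium strategies: one latent stage

**Lemma 4.** *Let $k=1$ and let $\varepsilon$ be small. Consider an arc with $z(a)=z'(a)=0$ on which $L$, $|Y|$ and $|F-1|$ are at most $\varepsilon$. At its ends put $h=\sqrt{12z''}$. Then $|Y|=O(L)$ on the arc, and*

$$
h(a),\,h(b)=L+O(L^2),\qquad -z'''(a),\ z'''(b)=\frac L2+O(L^2),
$$

$$
\frac1{h(b)}=\frac1{h(a)}+\frac c{10}+O(L).\tag{10}
$$

*Proof.* Here $n=4$ and $\phi_2=s^2(1-s)^2$. By (9), $p=\phi_2+O(\varepsilon)$, so $z^{(i)}=O(L^{4-i})$. It follows that $|F-1|=O(L)$, and a second use of (9) gives $p=\phi_2+O(L)$. This proves all the estimates except (10). It also gives

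$$
\int_a^b z''^2=\frac{L^5}{720}+O(L^6).
$$

In the coordinates $(X,y)$, the divergence of $f$ is

$$
-(\mu+\lambda)-\alpha_1-\alpha_2+\lambda+\rho=-c.
$$

In the coordinates $Y$ it is $\partial F/\partial Y_3$. The two differ by the derivative along $f$ of the logarithm of the Jacobian. That Jacobian depends only on $y$ and $I$, whose derivatives along $f$ vanish at $(X^*,0)$. Therefore $\partial F/\partial Y_3(0)=-c$, and on the arc

$$
z''''=1-cz'''+O(L^2).
$$

Multiply by $z'$ and integrate by parts:

$$
z''(b)^2-z''(a)^2=-2c\int_a^bz''^2+O(L^6)=-\frac{cL^5}{360}+O(L^6).
$$

Thus $h(b)^4=h(a)^4-\frac25cL^5+O(L^6)$, which gives (10). ∎

Let $\Gamma$ be the union of the line $\{E_1=E_1^*,\ I=I^*\}$ and the free orbit through $X^*$.

**Theorem 3 (Case $k=1$).** *Assume (H) and $c\ne0$. There is $\delta>0$ with the following property. If an equilibrium with $X_{0^-}\notin\Gamma$ satisfies $|X-X^*|\le\delta$ on $[0,\infty)$, then:*

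*a/ $c>0$. In particular, $X^*$ is unstable when $c<0$.*

*b/ On $(0,\infty)$ the measure $dU$ consists of rushes at dates $t_1<t_2<\cdots$ satisfying (5), and $|X(t)-X^*|\le C'e^{-ct/10}$ for some $C'$.*

*Proof.* Choose $\varepsilon$ so that the error in (10) is at most $|c|/20$, and take $\delta$ from Lemma 2.

Suppose first that no waiting interval starts at a positive time. If $y\equiv0$, then $X(0)=X^*$ and $X_{0^-}\in\Gamma$. Otherwise there is a single waiting interval $(0,b)$, after which $z\equiv0$. Then $z''(b)=0$. Positivity of $z$ gives $z'''(b^-)\le0$, while (8) gives $z'''(b^-)\ge0$. So $Y(b^-)=0$, and $z''''>0$ implies $z(0)>0$. There is thus no rush at $0$, and again $X_{0^-}\in\Gamma$.

Hence some waiting interval starts at a positive time. Lemma 4 applies to it, so $z''>0$ at both ends. These ends are isolated zeros, and another waiting interval is adjacent on each side.

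Along such a chain of intervals, $1/h$ changes by a bounded amount at each step. An infinite chain therefore has infinite total length. So the chain reaches time $0$ after finitely many steps backward, and it covers the whole future. The positive zeros of $y$ form a sequence $t_m\uparrow\infty$.

Put $h_m=h(t_m)$. If $c<0$, then (10) eventually makes $1/h_m$ negative. This proves a/.

For $c>0$, (10) gives first $h_m=O(1/m)$ and then $1/h_m=1/h_1+cm/10+O(\ln m)$. Thus $t_{m+1}-t_m$ differs from $10/(cm)$ by at most a constant times $m^{-2}\ln m$, and summation gives the dates. By (8) and Lemma 4,

$$
B\,dU(\{t_m\})=z'''(t_m^-)-z'''(t_m)\sim h_m,\qquad B\to1/u^*,
$$

which gives the sizes. This quantity is positive for $m\ge2$. If it vanishes for $m=1$, we drop $t_1$, which does not affect (5). Finally, $|Y|=O(1/m)$ on $[t_m,t_{m+1})$ gives the rate of convergence. ∎

**Proposition 1.** *Assume (H). If $k=0$, or if $k=1$ and $c>0$, then $X^*$ is stable.*

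*Proof.* The free solution with $Y(0)=0$ has $z\sim t^n/n!$. Fix a small $T$ such that it is positive on $(0,2T]$. Then fix $\nu_0$ such that free solutions with $|Y(0)|\le\nu_0$ satisfy $F\le2$ on $[0,2T]$ and $z>0$ on $[T,2T]$. Call a jet *safe* if $|Y|\le\nu_0$ and its free solution has $z\ge0$ on $[0,T]$.

As $Y(0)\to0$, the zeros of $z$ in $[0,2T]$ tend to $0$, and so do the jets up to those zeros. Thus, if a small safe jet is followed freely to a zero in $(0,T)$, the new jet is again small and safe, with $Y_0=Y_1=0$.

*One move.* Start from a small safe jet with $Y_0=0$. If $Y_1=\dots=Y_{n-2}=0$, then $Y_{n-1}\ge0$. We lower $Y_{n-1}$ to $0$ and remain at $X^*$ forever.

Otherwise, the first nonzero entry among $Y_1,\dots,Y_{n-2}$ is positive. Put $\nu=|Y|^{1/n}$. Replacing $Y_{n-1}$ by $-\nu$ gives an unsafe jet, because then

$$
z(\nu)\le2\nu^{n+1}-\frac{\nu^n}{(n-1)!}+\frac{2\nu^n}{n!}<0 .
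$$

We lower $Y_{n-1}$ to the least safe value in $[-\nu,Y_{n-1}]$. The free solution then has a zero in $(0,T)$, for otherwise a slightly lower value would be safe. We follow it to the first such zero.

*Start.* Compute $g$ and $w$ along the free epidemic issued from $X_{0^-}$, and let $y_0=-\min_{[0,T]}g$. The solution of (4) starting at $y_0$ is $(y_0+g)/w$, and $y_0\to0$ as $X_{0^-}\to X^*$. The initial jet is therefore small and safe. If $y_0>0$, follow the free solution to its first zero. If $y_0=0$, make one move. In both cases we reach a small safe jet with $Y_0=Y_1=0$.

*Continuation.* If $k=0$, or if $k=1$ and $Y_2=0$, the next move reaches $X^*$. Otherwise Lemma 4 applies to each further move. By (10), $h$ decreases to zero with a divergent sum, and the jets are $O(h)$. The moves can therefore be repeated indefinitely. They cover $[0,\infty)$ and converge to $X^*$, within a neighborhood that shrinks to $X^*$ as $X_{0^-}\to X^*$. By the converse in Lemma 1, the result is an equilibrium. ∎

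## Appendix E. Equilibrium strategies: two or more latent stages

Call $t$ a *rising contact* if $z(t)=z'(t)=0$ and $z^{(j)}(t)>0$ for $2\le j\le n-2$. At such a time, (4) gives $y''=\beta I'$.

**Lemma 5.** *Let $k\ge2$ and $1<q<k(k+1)/2$, and let $\varepsilon$ be small. Consider an arc $[a,b]$ on which $|F-1|\le\varepsilon$. If $a$ is a rising contact, then so is $b$, and*

$$
z''(b)\ge q\,z''(a),\qquad L^{n-2}\le n!\,z''(b),\qquad z^{(n-1)}(a^+)<0<z^{(n-1)}(b^-).
$$

*Proof.* We have $p_0=p_1=0$ and $p_i>0$ for $2\le i\le n-2$. By (9), $\sum p_i\ge(1-\varepsilon)/n$, so the error in (9) is $O(\varepsilon)\sum p_i$. Lemma 3a then gives

$$
p^{(j)}(1)\ge(1-O(\varepsilon))\sum_ip_i\phi_i^{(j)}(1)>0,\qquad2\le j\le n-1 .
$$

Likewise $p^{(n-1)}(0)<0$, since each $\phi_i^{(n-1)}(0)$ is negative.

For $j=2$, the term $i=2$ alone equals $(n-2)(n-3)p_2=\frac{k(k+1)}2p''(0)$. This gives the first inequality. The whole sum is at least $2\sum(n-1-i)p_i\ge2(1-\varepsilon)$. So $p''(1)\ge1$, which is the second inequality. ∎

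**Theorem 4 (Case $k\ge2$).** *Assume (H). Let $T>0$ and $1<q<k(k+1)/2$. There are $\delta,K>0$ with the following property. Consider any equilibrium whose initial state satisfies*

$$
0<d:=|X_{0^-}-X^*|\le\delta,\qquad|I(0)-I^*|\ge K\,d^{\frac{k+2}{k+1}},\tag{11}
$$

*and suppose that $|X-X^*|\le\delta$ on $[0,\tau]$. Then:*

*a/ The zeros of $y$ in $(0,\tau]$ form a finite sequence $t_1<\dots<t_N$. For $m<N$ there is a rush at $t_m$, and $I'(t_{m+1})\ge q\,I'(t_m)>0$.*

*b/ $\tau<T$.*

*In particular, $X^*$ is unstable.*

*Proof.* We choose $\varepsilon$ small, then $\delta$ as in Lemma 2, then $K$ large. If $y$ has no zero in $(0,\tau]$, then $\tau\le\varepsilon$ and we are done.

Otherwise there is a first positive zero $t_1=L\le\varepsilon$. This is clear if $y(0)>0$. If $y(0)=0$, then Lemma 1a and (11) give $y'(0)=\lambda(0)-\lambda^*>0$. By Lemma 1b, $[0,L]$ is an arc.

**The first contact is rising.** Put $M=d+z(0)$. Let $i_0=n-1$ if $y(0)>0$, in which case there is no rush at $0$. Let $i_0=n-2$ otherwise. Since the coordinates are Lipschitz and only $Y_{n-1}$ depends on $S$,

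$$
|z^{(i)}(0)|\le CM\qquad(i\le i_0).
$$

We claim that

$$
M\le C(d+L^n),\qquad z(0)+|z'(0)|\le C(dL+L^{n-1}).\tag{12}
$$

If $y(0)>0$, expand $z'(L)=0$ and $z(L)=0$ at $0$. This gives

$$
|z'(0)|\le C(ML+L^{n-1}),\qquad z(0)\le C(ML^2+L^n),
$$

and (12) follows because $L$ is small. If $y(0)=0$, then $M=d$ and $p_0=0$. The second estimate in (9) gives $|p_1|\le C(1+dL^{2-n})$, which is (12) again.

Put $\vartheta=d/L^{n-2}$. By (4), $|I(0)-I^*|\le C(z(0)+|z'(0)|)$. Combining this with (11) and (12), we obtain

$$
K\vartheta^{\frac{n-1}{n-2}}\le C(\vartheta+1).
$$

For $K$ large this forces $\vartheta\le\varepsilon$. Hence $|p_i|\le CML^{2-n}=O(\varepsilon)$ for $2\le i\le i_0$.

If $y(0)>0$, Taylor's formula now gives $p=p_0+p_1s+s^n+O(\varepsilon)$ in $C^n$. If $y(0)=0$, then (9) gives $p=\phi_1/(n-2)+O(\varepsilon)$. In both cases $p^{(j)}(1)>0$ for $2\le j\le n-1$. So $t_1$ is a rising contact, and $z^{(n-1)}(t_1^-)>0$.

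**The following contacts.** A rising contact is an isolated zero, so Lemma 5 applies to the successive zeros. Since $z''\le\varepsilon$, there are finitely many of them. The derivative $z^{(n-1)}$ jumps from a positive to a negative value at each $t_m$ with $m<N$. This proves a/.

Moreover $z''(t_m)\le\varepsilon q^{m-N}$. Using Lemma 2 for the first and last intervals,

$$
\tau\le2\varepsilon+\sum_{l\ge0}\big(n!\,\varepsilon\,q^{-l}\big)^{1/(n-2)},
$$

which is less than $T$ for small $\varepsilon$. ∎

**Lemma 6.** *Every equilibrium with $X_{0^-}=X^*$ has $y(0)=0$.*

*Proof.* Consider the free solution issued from $X^*$. In the notation of Appendix A, it starts from $R=1$ and $\xi_j=\theta:=\lambda^*/\lambda_e<1$. Since $W$ does not increase,

$$
\sum\alpha_j^{-1}\big(\psi(\xi_j)-\psi(\theta)\big)\le0.
$$

The function $\psi$ is convex and $\psi'(\theta)<0$, so $\Xi:=\sum\alpha_j^{-1}(\xi_j-\theta)\ge0$.

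The functions $Q_j(t)=\int_0^t(\xi_j-\theta)$ vanish at $0$ and satisfy

$$
Q_1'=\alpha_1(Q_{k+1}-Q_1+\Xi),\qquad Q_j'=\alpha_j(Q_{j-1}-Q_j)\quad(j\ge2).
$$

This is a cooperative linear system with nonnegative input. Hence $Q_{k+1}\ge0$, that is, $\int_0^t(\lambda-\lambda^*)\ge0$ for all $t$.

An equilibrium with $y(0)>0$ follows this free solution up to the first zero $b$ of $y$. Integrating (4) over $[0,b]$ gives $-y(0)\ge0$, a contradiction. ∎

**Theorem 5.** *Assume (H).*

*a/ Let $k\ge2$. For every $t_0\ge0$ there is an equilibrium with $X_{0^-}=X^*$ that equals $X^*$ on $[0,t_0)$ but not on all of $[t_0,t_0+1]$.*

*b/ Let $k=2$. There is $\delta>0$ such that every equilibrium either equals $X^*$ from some time on, or has no limit and satisfies $\limsup_{t\to\infty}|X(t)-X^*|\ge\delta$. Every initial state admits an equilibrium of the second kind.*

*Proof.* **Item a/** Apply Theorem 4 with $T=1/2$ to equilibria whose initial states satisfy (11) and tend to $X^*$. By Theorem 1, a subsequence converges to an equilibrium $\hat X$ issued from $X^*$.

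Suppose that $\hat X=X^*$ on $[0,1]$. The limit $U(t)=u^*t$ is then continuous there, so the monotone functions $U$ converge uniformly on $[0,1/2]$. The states then converge uniformly too, contradicting Theorem 4b. This settles the case $t_0=0$.

Now take any equilibrium with $X(t_0^-)=X^*$ and $y(t_0)=0$, and replace it from $t_0$ on by $\hat X(\cdot-t_0)$. By Lemma 6 we still have $y(t_0)=0$. So $y$ is unchanged on $[0,t_0]$, and the new solution satisfies (3). Applying this to the stationary equilibrium proves a/.

**Item b/** Take $\varepsilon$ small and $\delta$ as in Lemma 2, and suppose that $|X-X^*|\le\delta$ on $[t_0,\infty)$. Let $(a,b)$ be a waiting interval with $a>t_0$. Here $n=5$, $p_0=p_1=0$ and $p_2\ge0$. By (9), $p_3=1-2p_2+O(\varepsilon)$, and

$$
p''(1)=2+2p_2+O(\varepsilon),\qquad p'''(1)=18+12p_2+O(\varepsilon).
$$

So $b$ is a rising contact. By Lemmas 2 and 5, $z''$ is then unbounded, which is impossible. Hence $y$ eventually vanishes identically, and $X=X^*$ from then on. With Lemma 1c, this proves the alternative.

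Finally, start from any equilibrium. If it becomes stationary, attach $\hat X$ as in a/. If $\hat X$ also becomes stationary, attach it again and again at equal intervals. The result is an equilibrium by Theorem 1, and it is never eventually stationary. ∎

## Appendix F. A periodic equilibrium

**Theorem 6.** *Fix $k\ge2$, $\beta>\gamma$, $\sigma_1$ and $\sigma_2$. If $k\ge3$, fix $\sigma_3,\dots,\sigma_k$ large enough. There is $\mu_0>0$ such that, whenever $\mu,\mathcal D\le\mu_0$ and (H) holds, a periodic equilibrium exists in which all vaccination takes place in one rush per period. Its period $L$ satisfies (6). As $(\mu,\mathcal D)\to0$, the rush has size $u^*L(1+o(1))$ and $I/I^*=1+O(\mu)$.*

*Proof.* Let $A_1,A_2,A_3$ be the elementary symmetric functions of $\sigma_1,\sigma_2,\gamma$. Then $H:=A_1^2/A_2\ge3$. Put $\mathcal L=[2\pi/\sqrt{A_2},\,4\pi/\sqrt{A_2}]$.

**Step 1: rescaling.** Set $\kappa=u^*/S^*$ and

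$$
S=S^*(1+\kappa\chi),\qquad E_j=E_j^*(1+\kappa e_j),\qquad x=e_{k+1},\qquad y=\kappa\lambda^*v.
$$

The free system and (4) become

$$
\begin{aligned}
\chi'&=1-\mu\chi-\lambda^*(\chi+x+\kappa\chi x),&\qquad e_1'&=\alpha_1(\chi+x+\kappa\chi x-e_1),\\
v'&=x+(\lambda^*(1+\kappa x)+\rho)v,&\qquad e_j'&=\alpha_j(e_{j-1}-e_j)\quad(j\ge2).
\end{aligned}
$$

By (H), both $\lambda^*$ and $\kappa$ are less than $\mu\beta/\gamma$. For $L\in\mathcal L$ we set $v(0)=0$ and look for $\chi(0)$ and $e(0)$ such that

$$
e(L)=e(0),\qquad v(L)=0.\tag{13}
$$

When $\mu=\rho=\lambda^*=\kappa=0$, this is an affine problem with $k+2$ equations and unknowns. In that case

$$
\chi'=1,\qquad\Big(\sum e_j/\alpha_j\Big)'=\chi,\qquad v'=x,\qquad P(\partial_t)x=x+\chi,
$$

where $P(s)=(1+s/\gamma)\prod_j(1+s/\sigma_j)$.

Conditions (13) force $\chi$ and $x$ to have mean zero, so $\chi=t-L/2$. Since $|P(i\omega)|>1$ for real $\omega\ne0$, the solution exists and is unique. It is given by

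$$
x(t)=-\sum_{m\ne0}\frac{e^{i\omega_mt}}{i\omega_m\,(P(i\omega_m)-1)},\qquad\omega_m=\frac{2\pi m}L.\tag{14}
$$

By the implicit function theorem and the compactness of $\mathcal L$, (13) also has a solution for small parameters. It depends continuously on $L$, and $v$ converges to the limiting solution in $C^2[0,L]$, uniformly in $L$. In all cases $v'(0)=v'(L)=x(0)$.

We now prove the following property.

**(P)** *The value $x(0)$ has opposite signs at the two ends of $\mathcal L$. Whenever $x(0)=0$, we have $v>0$ on $(0,L)$ and $v''>0$ at $0$ and at $L$.*

**Step 2: the sign change, for $k=2$ in the limit.** Formula (14) gives

$$
x(0)=2A_3\sum_{m\ge1}\frac{A_2-\omega_m^2}{\omega_m^2\big((A_2-\omega_m^2)^2+A_1^2\omega_m^2\big)} .
$$

At $L=2\pi/\sqrt{A_2}$, the first term vanishes and the others are negative. At $L=4\pi/\sqrt{A_2}$, the sum is a positive multiple of

$$
\sum_{m\ge1}\frac{4-m^2}{m^2\big((4-m^2)^2+4Hm^2\big)}\ \ge\ \frac3{9+4H}-\sum_{m\ge3}\frac1{4Hm^2}\ \ge\ \frac3{7H}-\frac1{8H}>0 .
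$$

**Step 3: positivity, for $k=2$ in the limit.** Suppose that $x(0)=0$. The function $v$ is $C^3$ on the circle $\mathbb R/L\mathbb Z$, and on $(0,L)$

$$
v''''+A_1v'''+A_2v''=A_3(t-L/2).\tag{15}
$$

So $\zeta=v''''$ solves $\zeta''+A_1\zeta'+A_2\zeta=0$ on $(0,L)$. It is not identically zero, because $\zeta(L^-)-\zeta(0^+)=A_3L$. Since $A_2-A_1^2/4\le A_2/4$, its zeros are simple and at least $2\pi/\sqrt{A_2}$ apart. It therefore has at most two zeros in $(0,L)$.

Count zeros on the circle with multiplicity, the multiplicity of $v^{(j)}$ at $0$ being capped at $4-j$. By Rolle's theorem, $v'''$ has at most three zeros. On a circle differentiation does not reduce this count, so $v$ has at most three zeros.

Two of these zeros lie at $0$. A third one, at $0$ or elsewhere, would give exactly one change of sign on the circle, which is impossible. Hence $v''(0)\ne0$ and $v$ has constant sign on $(0,L)$. Multiplying (15) by $v'$ and integrating gives

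$$
A_3\int_0^Lv=A_1\int_0^Lv''^2>0,
$$

so this sign is positive. This proves (P) for $k=2$ in the limit.

**Step 4: perturbation.** By compactness of $\mathcal L$, property (P) persists under perturbations of $v$ that are small in $C^2$, uniformly in $L$, and that preserve $v(0)=v(L)=0$ and $v'(0)=v'(L)=x(0)$.

For $k\ge3$, let $\sigma_3,\dots,\sigma_k\to\infty$. The coefficients in (14) are uniformly $O(m^{-4})$ and converge to those for $k=2$. So (P) holds for the limiting problem once these rates are large. By Step 1 it then holds for small $\mu$ and $\mathcal D$.

Choose $L$ in the interior of $\mathcal L$ with $x(0)=0$, and extend the solution periodically. At the multiples of $L$, the variable $S$ drops by

$$
S^*\kappa\,\big(\chi(L^-)-\chi(0)\big)=u^*L\,(1+o(1))>0.
$$

The state remains in $\Omega$, and $I/I^*-1=\kappa x=O(\mu)$. The function $y$ is bounded and nonnegative, solves (4), and vanishes at the rushes. By Lemma 1, this is an equilibrium. ∎
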